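# Moving Big Data with Few Random Bits: How Far Fixed Horizon Control Can Be Derandomized

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang *et al.* study the online choice of a data center for a data set that grows and expires over time. With $l$ slots of lookahead, their randomized fixed horizon control (RFHC) algorithm draws one of $l+1$ strategies at random and is $(1+\frac{1}{l+1}\frac{\kappa}{\lambda})$-competitive. We ask how much of this randomness is needed, in the worst case over time-varying prices and the number of data centers. With a known horizon, matching RFHC takes exactly $(l+1)/g$ strategies, where $g$ is the greatest common divisor of $l+1$ and the ages at which data are discarded. With $m$ strategies, and volumes forecast $k$ times as far as prices, the optimal excess over ratio 1 is $1+\Theta(\frac1{km})$ times that of RFHC, provided $l+1$ is at least $5m$ times the mean age of retained data. For $k=1$, fixed retention weights and $l\to\infty$, the deterministic factor lies between $4/e$ and $7/4$. If in addition one unknown data center is cheapest throughout, the factor is $1+\frac1{2m}-O(\frac1{m^2})$, and lies between 1.471 and 1.5 for $m=1$.**

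***Index Terms*—Cloud Computing, Online Algorithms, Lower Bounds, Derandomization**

## I. Introduction

A cloud application that analyzes new data together with recent history must carry that history along whenever it changes data centers. The cost of a migration therefore follows the amount of data generated in the preceding slots. An online algorithm has to choose a good time to move as well as a good destination.

Zhang *et al.* [1] formulate this problem and give the RFHC algorithm. It splits time into frames of $l+1$ slots and solves each frame optimally. Its competitive ratio is $1+\frac1{l+1}\frac\kappa\lambda$, where $\kappa$ bounds the migration cost per retained byte from above and $\lambda$ bounds the operating cost per retained byte and slot from below. The frame offset is random, because an adversary could aim bursts of data at a fixed offset.

That argument rules out fixed offsets only. An algorithm with lookahead can see a burst coming and place its frame boundary elsewhere, so it might match RFHC with less randomness or none. This paper bounds how far that is possible.

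Call an algorithm *$m$-seed* if it mixes at most $m$ deterministic strategies. Say that it has *overhead* $r$ if it is $(1+\frac r{l+1}\frac\kappa\lambda)$-competitive for every number of data centers. RFHC has $l+1$ seeds and overhead 1. Our lower bounds use time-varying prices, and our results are as follows.

▷ We construct an adversary that feeds the algorithm's migrations back into the data volume. For fixed retention weights and $l\to\infty$, it forces overhead $(1+1/m)^{m+1}/e-o(1)$. In this limit, five data centers already separate deterministic algorithms from RFHC.

▷ We give an $m$-seed algorithm with overhead $1+1/m$ and a deterministic one with overhead $7/4$. When one data center is cheapest throughout, as in our lower bounds, we achieve $1+\frac1{2m}$. This is within $O(1/m^2)$ of the limiting lower bound, and within 2% of it for $m=1$.

▷ We show that volume forecasts substitute for randomness. If volumes are known $k$ times as far ahead as prices, the optimal overhead is $1+\Theta(\frac1{km})$ whenever $l+1$ is at least $5m$ times the mean age of retained data.

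▷ For every finite, non-increasing sequence of retention weights and a known horizon, we find the exact number of seeds needed for overhead 1. If the weight drops between ages one and two, all $l+1$ are needed.

Sec. II reviews related work and Sec. III states the model. Sec. IV proves the lower bounds, and Sec. V gives the algorithms. Sec. VI determines the exact number of seeds, Sec. VII compares the bounds, and Sec. VIII concludes.

## II. Related Work

The closest work is [1], from which we take the model and the frame-by-frame comparison with the offline optimum. It proves no lower bound. Its deterministic algorithm uses no lookahead, and its ratio depends on the spread of the operating costs.

For convex problems, Lin *et al.* [2] average the $l+1$ fixed horizon strategies, and Shi *et al.* [3] give further algorithms and a lower bound with lookahead. Averaging makes randomness unnecessary there, but is unavailable when a single data center must be chosen. For non-convex costs satisfying a growth condition, Lin, Goel and Wierman [4] obtain a randomized ratio of $1+O(1/l)$, while their deterministic guarantee tends to a constant above 1. Wang *et al.* [5] use fixed frames for service placement, with an analysis in terms of the largest migration cost in any slot. The guarantees considered here charge the average instead.

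Barely random algorithms go back to Reingold *et al.* [6]. Cosson and Massoulié [7] show that $K^2/\epsilon$ seeds preserve the ratio of a metrical task system on a fixed $K$-point metric up to a factor $1+\epsilon$. Our seed counts do not depend on $K$. The number of seeds needed for exact optimality has recently been studied for paging [8]. We know of no earlier lower bound on the randomness needed to match fixed horizon control.

We borrow three techniques. Charging the state that an algorithm occupies is the adversary of Borodin *et al.* [9]. The ratio iteration in Lemma 3 comes from the oscillation theory of delay difference equations [10]; we make its threshold depend on the number of seeds. Finding cheap boundaries by averaging over offsets is the shifting idea of Hochbaum and Maass [11].

## III. The Data Migration Problem

### A. System Model

There are $K$ data centers and $T$ slots. Slot $t$ generates $F_t\ge0$ bytes, and $F_t=0$ for $t\le0$. A fraction $a_j$ of the data of age $j$ is retained, where $1\ge a_1\ge\dots\ge a_W>0$ and $a_j=0$ for $j>W$. The history in slot $t$ has size

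$$H_t=\sum_{j=1}^W a_jF_{t-j}.$$

Let $A=\sum_j a_j$, and let $\mu=\sum_j ja_j/A$ be the *mean age*.

Let $c_t(y)$ be the bandwidth, storage, computation and routing cost of using data center $y$ in slot $t$, with optimal routing. Prices may vary over time, as under the spot pricing considered in [1]. Moving the history from $y$ to $y'$ costs $\phi_{yy'}(H_t)\ge0$, with $\phi_{yy}=0$. A schedule $y_1,\dots,y_T$ costs

$$\sum_{t=1}^T c_t(y_t)+\sum_{t=2}^T\phi_{y_{t-1}y_t}(H_t).$$

We fix $\kappa,\lambda>0$ and consider instances with $\phi_{yy'}(H_t)\le\kappa H_t$ and $c_t(y)\ge\lambda H_t$. The offline optimum then satisfies

$$OPT\ge\lambda\sum_{t=1}^T H_t. \tag{1}$$

An instance is *anchored* if some data center minimizes $c_t$ in every slot. The algorithm is not told which one.

### B. Lookahead, Seeds and Overhead

Put $w=l+1$ and $L=kw$, where $k\ge1$ is an integer. An algorithm knows the system parameters, including $T$. When choosing $y_t$, it also knows $c_\nu$ for $\nu<t+w$ and $F_\nu$ for $\nu<t+L$. The case $k=1$ is the lookahead model of [1].

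For each system, an *$m$-seed algorithm* specifies at most $m$ deterministic online algorithms, its *seeds*, and arbitrary positive probabilities for them. The input does not depend on which seed is drawn. The algorithm has *overhead* $r$ if, for all $K$, $T$ and inputs,

$$E[ALG]\le\Big(1+\frac rw\cdot\frac\kappa\lambda\Big)OPT. \tag{2}$$

We use the notation

$$\Gamma_n=(1+1/n)^{n+1},\qquad N=L+\mu-1.$$

For real $n\ge1$, $\Gamma_n$ decreases from 4 to $e$. Differentiation gives

$$\max_{0\le z\le1}(1-z)z^n=\frac1{n\Gamma_n},\quad\text{attained at } z=\frac n{n+1}. \tag{3}$$

## IV. Lower Bounds

### A. Forcing Migrations

Fix $T$. Take $K=mT+1$ and $\phi_{yy'}(H)=\kappa H$ for $y\ne y'$. A seed *moves* in slot $t$ if $t=1$ or $y_t\ne y_{t-1}$. Let $x_t$ be the total probability of the seeds that move in slot $t$. A *volume rule* computes each $F_\nu$ from $x_1,\dots,x_{\nu-L}$ and takes values in a bounded interval.

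**Lemma 1.** *Suppose an $m$-seed algorithm has overhead $r$ on anchored instances. For every volume rule there is an instance that obeys the rule and has the following properties.*

*(a) If $w\le t\le T$ and $F_t>0$, every seed moves in one of the slots $t-w+1,\dots,t$.*

*(b) $\sum_t x_tH_t\le\frac rw\sum_t H_t$.*

*Proof:* Put a *spike* at data center $y$ in slot $t>w$ if $F_t>0$ and some seed occupies $y$ in slot $t-w$. Set $c_t(y)=\lambda H_t+M$ at a spike and $c_t(y)=\lambda H_t$ elsewhere. These costs can be realized by per-byte prices on the $F_t+H_t$ bytes processed, with free uploads.

Everything visible in slot $t$ is determined by the seeds' decisions before slot $t$. Simulating all the seeds therefore defines a single instance, independent of the draw. At most $mT$ data centers receive spikes, so the instance is anchored and $OPT=\lambda\sum_tH_t$.

This value is bounded independently of $M$. For large $M$, a seed that paid for a spike would violate (2). Hence $y_t\ne y_{t-w}$ for every seed whenever $t>w$ and $F_t>0$. This proves (a), the case $t=w$ holding by definition. Finally, $E[ALG]=OPT+\kappa\sum_tx_tH_t$, so (2) gives (b). □

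### B. A Feedback Adversary

The adversary lets the volume grow geometrically and reduces it, after a delay of $L$ slots, in response to each migration. Let $\theta>0$ and $z=N/(N+1)$. Set $G_\nu=1$ for $\nu\le W+L$, and

$$G_{t+L}=\max\{0,\;G_{t+L-1}-\theta x_tG_{t-1}\}\quad(t>W),\qquad F_\nu=G_\nu z^{-\nu}\quad(1\le\nu\le T). \tag{4}$$

This is a volume rule, and $G$ is non-increasing. We first show that the algorithm has paid heavily if $G$ reaches zero, and then that it cannot prevent this.

**Lemma 2.** *If $G_T=0$, then $\sum_t x_tH_t\ge\frac1{\theta N\Gamma_N}\sum_tH_t>0$.*

*Proof:* For $W<t\le T-L$, let $\Delta_t=G_{t+L-1}-G_{t+L}\le\theta x_tG_{t-1}$. Since $G_T=0$, each $G_\nu$ is the sum of the $\Delta_t$ with $t+L>\nu$. Thus

$$\sum_\nu F_\nu=\sum_t\Delta_t\sum_{\nu=1}^{t+L-1}z^{-\nu}\le\frac{\theta}{(1-z)z^{L-1}}\sum_{t=W+1}^{T-L}x_tG_{t-1}z^{-t}.$$

For $t>W$, monotonicity of $G$ and Jensen's inequality give

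$$H_t\ge G_{t-1}z^{-t}\sum_ja_jz^j\ge Az^\mu G_{t-1}z^{-t}.$$

Combining the two bounds,

$$\sum_tH_t\le A\sum_\nu F_\nu\le\frac\theta{(1-z)z^N}\sum_tx_tH_t.$$

Now apply (3). Positivity follows from $H_2=a_1F_1>0$. □

**Lemma 3.** *Let $\eta=k\Gamma_{km}\theta>1$. Choose an integer $p\ge0$ with $\theta\eta^p\ge m$, and let $T=W+(p+2)L$. If Lemma 1(a) holds, then $G_T=0$.*

*Proof:* Suppose $G_T>0$. Then all volumes are positive, and every seed moves in every $w$ consecutive slots. For $W<s\le T-L$, define $R_s=G_{s-1}/G_{s+L-1}\ge1$. By (4),

$$G_{s+L}/G_{s+L-1}=1-\theta x_sR_s>0. \tag{5}$$

Multiplying $L$ consecutive identities gives, for $W<t\le T-2L$,

$$\frac1{R_{t+L}}=\prod_{s=t}^{t+L-1}(1-\theta x_sR_s). \tag{6}$$

Assume that $R_s\ge\rho>0$ throughout this product. Split its range into $k$ windows of $w$ slots, and select one move of each seed in each window. At most $km$ slots are selected, and their values $x_s$ sum to at least $k$.

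Discard the other factors of (6), and pad with ones to obtain exactly $km$ factors. These are positive and have mean at most $1-\theta\rho/m$. By the AM–GM inequality and (3),

$$\frac1{R_{t+L}}\le\Big(1-\frac{\theta\rho}m\Big)^{km}\le\frac{m}{\theta\rho}\cdot\frac1{km\,\Gamma_{km}}=\frac1{\eta\rho}.$$

By induction on $q$, we have $R_s\ge\eta^q$ for $W+qL<s\le T-L$. For $q=p$ this range has $L$ slots, so it contains a slot with $x_s\ge1/m$. There $\theta x_sR_s\ge1$, contradicting (5). □

**Theorem 1.** *If an $m$-seed algorithm has overhead $r$, even on anchored instances only, then*

$$r\ge\frac LN\cdot\frac{\Gamma_{km}}{\Gamma_N}.$$

*For $W=1$ the bound is $\Gamma_{km}/\Gamma_{kw}$. For fixed $k$, $m$ and retention weights, it tends to $\Gamma_{km}/e$ as $l\to\infty$.*

*Proof:* Lemmas 1–3 give $r\ge w/(\theta N\Gamma_N)$ for every $\theta>1/(k\Gamma_{km})$. Let $\theta$ decrease to that value. □

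Allowing an additive constant in (2) would not help, since the adversary can scale up all volumes.

### C. Few Data Centers

Theorem 1 uses many data centers. Against deterministic algorithms, a small number gives most of the bound.

**Theorem 2.** *Let $k=1$ and fix $K\ge2$, with migration price $\kappa$ per byte between any two data centers. If a deterministic algorithm satisfies (2) on all anchored instances, then*

$$r\ge4\cos^2\Big(\frac\pi{K+1}\Big)\frac w{N\Gamma_N}.$$

*Proof:* Let $\omega=\pi/(K+1)$, $\theta=1/(4\cos^2\omega)$ and $T=W+Kw$, and use rule (4). Let $t_0=W$, and let $t_1<t_2<\cdots$ be the slots after $W$ in which the algorithm moves.

Modify the construction of Lemma 1 as follows. For $0\le n\le K-2$, spike $y_{t_n}$ in slot $t_n+w$ if that slot has positive volume, and use no other spikes. At most $K-1$ data centers receive spikes. As before, the instance is anchored, the algorithm avoids all spikes, and Lemma 1(b) holds. By Lemma 2 it suffices to show that $G_T=0$.

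Suppose $G_T>0$. The spikes force $t_n\le t_{n-1}+w$ for $1\le n\le K-1$. Put $g_n=G_{t_n+w}>0$, so that $g_0=1$, and put $g_{-1}=1$. Then $G_{t_n-1}\ge G_{t_{n-1}+w-1}=g_{n-2}$, so (4) gives $g_n\le g_{n-1}-\theta g_{n-2}$.

The ratios $\rho_n=g_n/g_{n-1}$ thus satisfy $\rho_0=1$ and $0<\rho_n\le1-\theta/\rho_{n-1}$. Using $\sin n\omega+\sin(n+2)\omega=2\cos\omega\,\sin(n+1)\omega$, induction yields

$$\rho_n\le\frac{\sin(n+2)\omega}{2\cos\omega\,\sin(n+1)\omega}.$$

The right side is zero for $n=K-1$, a contradiction. □

As $l\to\infty$, the bound tends to $3/e>1.10$ for $K=5$. For $K=8$, the number used in the experiments of [1], its limit exceeds 1.29.

## V. Online Algorithms with Few Seeds

### A. Frames and Cuts

Define $h(x)=H_{\lceil x\rceil}$ for real $0<x\le T$, and $h(x)=0$ for $x>T$. Then $\int h=\sum_tH_t$. Since $H_t$ depends only on earlier volumes, an algorithm in slot $\lceil x\rceil$ knows $h$ up to $x+L$.

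A *cut sequence* is an unbounded real sequence $1=\xi_0\le\xi_1\le\cdots$ with gaps at most $w$. Its $n$th frame consists of slots $\lceil\xi_n\rceil,\dots,\lceil\xi_{n+1}\rceil-1$, truncated at $T$. A frame has at most $w$ slots and may be empty.

The sequence is *announced* if $\xi_{n+1}$ can be computed in slot $\lceil\xi_n\rceil$. It is *causal* if one can decide in each slot $t$ whether some $\lceil\xi_n\rceil$ equals $t$.

**Lemma 4.** *An announced cut sequence yields an online schedule of cost at most $OPT+\kappa\sum_nh(\xi_n)$. On anchored instances, a causal sequence suffices.*

*Proof:* For an announced sequence we follow [1] and solve each frame optimally from the current data center. One feasible plan moves to the offline optimum's data center in the first slot $t$ of the frame, at cost at most $\kappa H_t$, and then copies the optimum. Summing over the frames proves the bound.

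On an anchored instance, start each frame by moving to a data center that is cheapest in all slots whose costs are visible. One exists, and it stays cheapest until the frame ends. The non-migration cost is then $\sum_t\min_yc_t(y)\le OPT$. □

By (1), a distribution over such sequences has overhead $r$ if

$$E\sum_nh(\xi_n)\le\frac rw\int h. \tag{7}$$

To obtain $m$ equally likely seeds, we build one non-decreasing list of points and deal it to the seeds in round-robin order. This gives $m$ cut sequences if the first $m$ points are at most $1+w$ and points $m$ places apart differ by at most $w$.

### B. General Instances

**Theorem 3.** *There exist*

*(a) an $m$-seed algorithm with overhead $1+1/m$;*

*(b) for $k\ge2$, an $m$-seed algorithm with overhead $1+\frac2{m(k-1)}$;*

*(c) a deterministic algorithm with overhead $7/4$.*

*Proof:* (a) Let $u=w/(m+1)$. The $n$th point minimizes $h$ on the cell $(1+(n-1)u,\,1+nu]$. The first $m$ cells end before $1+w$, and cell $n+m$ ends within $w$ of the $n$th point. So the dealt sequences are valid and announced. The values of $h$ at the points sum to at most $\frac1u\int h$. Dividing by $m$ gives (7).

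(b) Let $u=w/m$ and $B=(k-1)w/2$. Put $\tau_0=1$, and let $\tau_j$ minimize $h$ on the block $(1+(j-1)B,\,1+jB]$. The list consists of $\tau_1,\tau_2,\dots$ and, inside each interval $(\tau_j,\tau_{j+1})$ with $j\ge0$, the points of a lattice of spacing $u$. By averaging over its offset, we can choose this lattice so that its values of $h$ sum to at most $\frac1u\int_{\tau_j}^{\tau_{j+1}}h$.

Starting from 1, consecutive points are at most $u$ apart. The points up to $x+w$ are determined by $h$ up to $x+w+2B=x+L$. So the dealt sequences are valid and announced. The total over all points is at most $(\frac1u+\frac1B)\int h$, which gives overhead $1+\frac w{mB}$.

(c) Let $b=5w/14$ and $\psi=7/(4w)$. After a cut $\xi$, choose the next cut $\xi+s$ with $s\in[b,w]$ and

$$h(\xi+s)\le\psi\int_b^{\min\{s+b,\,w\}}h(\xi+x)\,dx. \tag{8}$$

This test uses $h$ only up to $\xi+w$, so the sequence is announced. Each new cut $\xi'$ is charged to a part of $[\xi+b,\xi'+b]$. These intervals have disjoint interiors, so (7) holds with $r=7/4$.

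It remains to show that a suitable $s$ exists. Since $\psi(w-b)=9/8$ and $\psi(w-2b)=1/2$, the function

$$f(x)=\psi-\psi^2\max\{x-2b,0\}$$

is positive on $[b,w]$ and has integral $9/8-1/8=1$. Let $S$ have density $f$. For $x\in[b,w]$ we have $x-b<2b$, so $\Pr[S\le x-b]=\psi\max\{x-2b,0\}$. Hence $f(x)=\psi\Pr[S+b>x]$. The two sides of (8) therefore have equal expectations at $s=S$, and some $s$ satisfies (8). □

### C. Anchored Instances

A causal algorithm can see more of $h$ before it ends a frame. Alg. 1 uses this freedom to select $m+1$ points at once. Let $u=w/(m+\frac12)$ and

$$\sigma(s)=\begin{cases}s,&0\le s\le\frac12,\\[2pt] \frac32-\sqrt{2-2s},&\frac12\le s\le1.\end{cases}$$

We have $s\le\sigma(s)\le s+\frac12$, because $v\le\sqrt{2v}\le v+\frac12$ for $v=1-s$. Given a base point $\beta$, define

$$p_j(s)=\beta+(s+j)u\quad(0\le j<m),\qquad p_m(s)=\beta+(m+\sigma(s))u.$$

Call $s\in[0,1]$ *affordable* if

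$$\sum_{j=0}^mh(p_j(s))\le\frac1u\int_\beta^{p_0(s)+w}h. \tag{9}$$

**Algorithm 1** Choosing Cuts on Anchored Instances

1. Set $\beta=1$.
2. Wait for the first slot $t$ such that $\lceil p_0(s)\rceil=t$ for some affordable $s$.
3. Append $p_0(s),\dots,p_m(s)$ to the list.
4. Replace $\beta$ by $p_0(s)+w$ and return to step 2.

**Theorem 4.** *Alg. 1 yields an $m$-seed algorithm with overhead $1+\frac1{2m}$ on anchored instances.*

*Proof:* We first show that an affordable $s$ exists. Let $S$ be uniform on $[0,1]$, and write $\tilde h(v)=h(\beta+vu)$. The density of $\sigma(S)$ is 1 on $[0,\frac12]$ and $\frac32-v$ on $[\frac12,\frac32]$. In both ranges it equals $\Pr[S+\frac12>v]$. So the left side of (9) has expectation

$$\int_0^m\tilde h+\int_0^{3/2}\tilde h(m+v)\Pr[S+\tfrac12>v]\,dv=E\int_0^{m+1/2+S}\tilde h.$$

This is also the expectation of the right side, so some $s$ is affordable.

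Since $\sigma(s)\le s+\frac12$, we have $p_m\le p_0+w$. Thus the list is non-decreasing, and (9) can be tested in slot $\lceil p_0\rceil$. The dealt sequences are therefore causal.

Next we check the gaps. The first $m$ points are at most $1+mu<1+w$. The point $m$ places after $p_0$ is $p_m$. For $1\le j\le m$, the point $m$ places after $p_j$ is point $j-1$ of the next round, which is at most $p_0+w+ju\le p_j+w$.

Finally, the intervals in (9) have disjoint interiors in different rounds. Summing and dividing by $m$ gives (7) with $r=w/(mu)=1+\frac1{2m}$. □

## VI. The Exact Number of Seeds

Call $j$ a *drop age* if $a_j>a_{j+1}$. Let $g$ be the greatest common divisor of $w$ and all drop ages.

Let $\mathcal P$ be the set of non-negative $w$-periodic sequences that have sum 1 and at most $m$ nonzero entries per period. It describes the migration probabilities of $m$ periodic seeds.

**Lemma 5.** *If $m<w/g$, there is $\gamma>0$ such that every $P\in\mathcal P$ satisfies $\max_\nu\sum_ja_jP_{\nu+j}\ge A/w+\gamma$.*

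*Proof:* The sum has mean $A/w$ over a period, and $\mathcal P$ is compact. It therefore suffices to show that the sum is never constant in $\nu$. If it were, comparing $\nu=s-1$ with $\nu=s$ would give

$$a_1P_s=\sum_{j=1}^W(a_j-a_{j+1})P_{s+j}.$$

Then $P_s$ is a convex combination, with positive weights, of the values $P_{s+j}$ over the drop ages $j$. The set of residues modulo $w$ at which $P$ is largest is thus closed under adding any drop age. It has at least $w/g>m$ elements, a contradiction. □

**Theorem 5.** *For every $k\ge1$, an $m$-seed algorithm with overhead 1 exists if and only if $m\ge w/g$. For smaller $m$, the overhead is bounded away from 1, even on anchored instances.*

*Proof of sufficiency:* Choose uniformly one of the $w/g$ residue classes modulo $w$ that are congruent to $T+1$ modulo $g$, and cut at its slots. Each slot $t>1$ with $t\equiv T+1\pmod g$ is a cut with probability $g/w$, and no other slot $t>1$ is a cut.

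The weights $a_j$ are constant on each block $\{1,\dots,g\},\{g+1,\dots,2g\},\dots$. Among the ages $1,\dots,T-\nu$, those congruent to $T+1-\nu$ modulo $g$ consist of exactly one age from each complete block. Comparing the coefficients of each $F_\nu$ gives

$$g\sum_{t\le T,\ t\equiv T+1\ (\mathrm{mod}\ g)}H_t\le\sum_{t\le T}H_t.$$

This is (7) with $r=1$.

*Proof of necessity:* Let $m<w/g$ and $\delta=1/(w(k+W+2))$. Take $T=Qw$ with $Q$ large, and let $J_b$ be the block of slots $(b-1)w+1,\dots,bw$.

For each $b$ with $k+2\le b\le Q-W$, the volume rule looks for $P\in\mathcal P$ with $P_s\le x_s$ on $J_{b-k-1}$. If it finds one, it uses Lemma 5 to choose $\nu_b\in J_b$ with $\sum_ja_jP_{\nu_b+j}\ge A/w+\gamma$, and sets $F_{\nu_b}=1+\delta$. All other volumes are 1. This rule respects the delay $L$. Apply Lemma 1. By part (a), a suitable $P$ always exists: select one move of each seed in $J_{b-k-1}$.

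For $w\le t\le T$, let

$$d_t=\sum_{s=t-w+1}^tx_s-1\ge0,\qquad D=\sum_td_t.$$

Summing over $t$ gives $\sum_s(x_s-\frac1w)\ge\frac Dw-1$.

For $s>w$ we also have $x_s-x_{s-w}=d_s-d_{s-1}\ge-d_{s-1}$. Stepping back to $J_{b-k-1}$ in steps of $w$ yields

$$x_{\nu_b+j}\ge P_{\nu_b+j}-D_b\quad(1\le j\le W),\qquad\text{where } D_b=\sum_{t=(b-k-1)w}^{bw+W}d_t.$$

Each $d_t$ occurs in at most $k+W+2$ of the sums $D_b$.

Now consider $Z=\sum_t(x_t-\frac1w)H_t$, which is linear in the volumes. The unit volumes produce history $A$ in every slot after $W$, and history in $[0,A]$ before that. They contribute at least $AD/w-A(W+1)$ to $Z$. The extra volume at $\nu_b$ contributes at least $\delta(\gamma-AD_b)$. By the choice of $\delta$, we have $\delta A\sum_bD_b\le AD/w$, so

$$Z\ge\delta\gamma(Q-W-k-1)-A(W+1).$$

Lemma 1(b) gives $r\ge1+wZ/\sum_tH_t$, and $\sum_tH_t\le2AQw$. Letting $Q\to\infty$, we obtain $r\ge1+\delta\gamma/(2A)$. □

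With unit volumes only, the same count shows that no finite number of seeds gives overhead below 1.

If $a_1>a_2$, then $g=1$. RFHC then uses the fewest seeds possible for its guarantee, and no fixed length of volume forecast changes this. In contrast, the default experiments of [1] have $l=1$, $W=2$ and $a_1=a_2$. There $g=2$, so one fixed offset, chosen from the parity of $T$, already attains the guarantee of RFHC.

## VII. Comparison of the Bounds

**Corollary 1.** *If $w\ge5m\mu$, the infimum $r^*$ of the overheads of $m$-seed algorithms satisfies*

$$1+\frac{0.1}{km}\le r^*\le1+\frac3{km}.$$

*Proof:* The upper bound follows from Theorem 3(a) for $k\le3$ and from Theorem 3(b) for $k\ge3$. For $0<x\le1$,

$$\frac d{dx}\ln\Gamma_{1/x}=\int_0^1\frac{v\,dv}{1+xv}\ge1-\ln2>0.3.$$

Also $\Gamma_N\le\Gamma_L$ and $\ln(N/L)\le(\mu-1)/L$. Theorem 1 therefore gives

$$\ln r^*\ge0.3\Big(\frac1{km}-\frac1L\Big)-\frac{\mu-1}L\ge\frac{0.3}{km}-\frac\mu{kw}\ge\frac{0.1}{km}.\qquad\square$$

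Table I evaluates the bounds in the lookahead model of [1].

TABLE I
OVERHEAD FOR $k=1$, FIXED RETENTION WEIGHTS AND $l\to\infty$

| Seeds $m$ | Lower bound (Thm. 1) | Upper bound, anchored (Thm. 4) | Upper bound, general (Thm. 3) |
|---|---|---|---|
| 1 | 1.471 | 1.5 | 1.75 |
| 2 | 1.241 | 1.25 | 1.5 |
| 4 | 1.122 | 1.125 | 1.25 |
| 8 | 1.061 | 1.0625 | 1.125 |

Since $\Gamma_m/e=1+\frac1{2m}-\frac1{24m^2}+O(m^{-3})$, the coefficient $\frac12$ is exact for anchored instances in this limit. On general instances, a deterministic algorithm asymptotically needs at least 47% more lookahead than RFHC to offer the same guarantee, and 75% more suffices.

## VIII. Concluding Remarks

Adaptive frame boundaries recover the $1+O(1/l)$ ratio of RFHC without randomness, but in general they lose a constant factor in the excess over 1. The number of seeds needed to remove this loss is determined by the frame length and the ages at which data are discarded.

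Two questions remain open. First, we have not found the exact constants for general instances. For $k=1$ and large $l$, the deterministic overhead lies between $4/e$ and $7/4$, and the coefficient of $1/m$ lies between $\frac12$ and 1. Second, our lower bounds use time-varying prices, and fewer seeds may suffice with static prices and few data sources.
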